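# One Sketch for Every Robust Loss: Subspace Approximation in a Stream

Claude

*Autonomous unpublished manuscript*

## Abstract

Given points $a_1,\dots,a_n\in\mathbb R^d$ and a loss $M$, robust subspace approximation asks for a $k$-dimensional subspace $F$ minimizing $\sum_i M(\operatorname{dist}(a_i,F))$. Levin, Sevekari and Woodruff gave a $(1+\epsilon)$-approximation in turnstile streams for the single loss $M(t)=t$, using $d\cdot\operatorname{poly}(k\log(nd)/\epsilon)$ space. We give one linear sketch that achieves this approximation simultaneously for every nondecreasing loss of at most quadratic growth. These include the Huber, Tukey and Cauchy losses, $t^p$ for $0<p\le2$, and the number of points off the subspace. The loss may be chosen after the stream ends. The same sketch handles $z$ discarded outliers, for every $z$, if $\lceil(1+\epsilon)z\rceil$ points may be discarded. It occupies $\tilde O(dk/\epsilon)+\operatorname{poly}(k\log(nd)/\epsilon)$ space and keeps the earlier input sparsity running time. We also show that each nonzero loss in the class, on its own, requires $\Omega(dk/\epsilon)$ bits.

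## 1 Introduction

Let $A\in\mathbb R^{n\times d}$ have rows $a_1,\dots,a_n$. In subspace approximation with loss $M$, we seek a subspace $\hat F$ of dimension at most $k$ with

$$\sum_i M(\operatorname{dist}(a_i,\hat F))\le(1+\epsilon)\min_{\dim F\le k}\sum_i M(\operatorname{dist}(a_i,F)).$$

The loss $t^2$ gives principal component analysis, and the loss $t$ is less sensitive to outliers. Under either one, however, a single sufficiently distant point forces its own direction into the solution. Robust statistics therefore also uses bounded losses, such as Tukey's, and trimmed objectives that ignore the $z$ farthest points. These have a scale or a trimming level that is usually tuned to the data, and so is unknown while a stream is being read.

Clarkson and Woodruff [8] showed that for $M(t)=t$ a $(1+1/\operatorname{poly}(d))$-approximation is NP-hard, and gave an offline approximation scheme in input sparsity time. Levin, Sevekari and Woodruff [18, Theorem 3.2] obtained such a scheme from an oblivious linear sketch. Their algorithm uses $d\operatorname{poly}(k\log(nd)/\epsilon)$ space and time

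$$O(\operatorname{nnz}(A))+(n+d)\operatorname{poly}(k\log(nd)/\epsilon)+\exp(\operatorname{poly}(k/\epsilon)).\tag{1}$$

They pose the problem for general $M$ and solve it for $M(t)=t$. Mahabadi et al. [20] treat $t$ and $t^2$ in turnstile streams by selecting noisy rows, with either a $4(k+1)!$ factor or a subspace of larger dimension. For $t^2$, Boutsidis, Woodruff and Zhong [3] achieve $O(dk/\epsilon)+\operatorname{poly}(k/\epsilon)$ words.

Other progress relies on data-dependent sampling. Work on strong coresets [22, 28, 19] has reached $\tilde O(k/\epsilon^2)$ rows for $t^p$ with $1\le p<2$. This gives $\tilde O(dk/\epsilon^2)$ space when whole rows arrive and are never changed. Woodruff and Yasuda [27] show that $\tilde O(k/\epsilon)$ rows span a good solution for $1<p<2$, and $\tilde O(k/\epsilon^2)$ rows for $p=1$. Sampling methods also exist for classes of $M$-estimators and for outliers [8, 21, 11]. We know of no earlier sublinear-space turnstile $(1+\epsilon)$-approximation for the Huber loss, for bounded losses, or for trimmed objectives.

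**Our Contributions.** Call $M$ *admissible* if $M(0)=0$, $M$ is nondecreasing, and $M(t)/t^2$ is nonincreasing. We require neither convexity nor any lower bound on growth. We construct an oblivious matrix $S$ with entries in $\{-1,0,1\}$ and $\tilde O(k/\epsilon)$ rows that has the following property (Theorem 4.1). For every $k$-dimensional subspace and every admissible loss, projecting the subspace onto the row span of $SA$ raises its cost by a factor of at most $1+\epsilon$. A second sketch, of size $\operatorname{poly}(k\log(nd)/\epsilon)$, lets us optimize inside that span.

*Streaming Model.* The matrix $A$ starts at zero and receives additive updates to its entries, which remain integers of magnitude $\operatorname{poly}(nd)$. A word has $O(\log(nd))$ bits. Theorem 3.1 improves the main theorem of [18] in two ways while keeping the time bound (1).

- It solves the problem for all admissible losses and all trimming levels at once. These may be chosen adaptively, after seeing earlier answers.
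- It reduces the space to $O(dk\epsilon^{-1}\log^3n\log(1/\epsilon))+\operatorname{poly}(k\log(nd)/\epsilon)$ words.

By Theorem 3.2, the leading term is optimal up to logarithmic factors for every nonzero admissible loss. The exponent $2$ in the growth condition cannot be raised (Section 6). We have not optimized the additive term.

*Distributed Model.* Suppose $A$ is a sum of matrices held by different machines. The machines share a short seed, and each sends the sketch of its matrix to a coordinator. After this one round, the coordinator can answer for any admissible loss and trimming level.

## 2 Notation and Terminology

We write $P_F$ for the orthogonal projection onto $F$, and $\|\cdot\|$ for the Euclidean and operator norms. The matrix $A_I$ is $A$ with the rows outside $I$ set to zero. We let $\operatorname{tail}_s(B)$ be the squared Frobenius distance from $B$ to the matrices of rank at most $s$, and $H_n=\sum_{j\le n}1/j$. We assume $n\ge2$ and $1/\operatorname{poly}(nd)\le\epsilon\le1/4$. All implicit constants are absolute. In particular, they do not depend on the loss.

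**Definition 2.1** (Squared form). *For an admissible loss $M$, let $\varphi(x)=M(\sqrt x)$. We call $\varphi$ admissible as well.*

Since $\varphi$ is nondecreasing and $\varphi(x)/x$ is nonincreasing, for $x>0$ and $x'\ge0$ we have

$$\varphi(x)\min\{1,x'/x\}\le\varphi(x')\le\varphi(x)\max\{1,x'/x\}.\tag{2}$$

Algorithms access $\varphi$ through a unit-cost evaluation oracle.

**Definition 2.2** (Profile, domination). *The profile $\delta(F)\in\mathbb R^n$ of a subspace has entries $\delta_i(F)=\operatorname{dist}(a_i,F)^2$. For $x,y\in\mathbb R^n_{\ge0}$ and $\beta\ge1$, write $x\preceq_\beta y$ if $\sum_i\varphi(x_i)\le\beta\sum_i\varphi(y_i)$ for every admissible $\varphi$.*

Factors multiply along a chain of dominations. By (2), the coordinatewise bound $x\le\beta y$ implies $x\preceq_\beta y$.

**Definition 2.3** (Trimmed cost). *For real $z\ge0$, let*

$$\operatorname{cost}_{M,z}(x)=\max_{v\ge0}\Big(\sum_i\min\{\varphi(x_i),v\}-zv\Big),\qquad \operatorname{cost}_{M,z}(F)=\operatorname{cost}_{M,z}(\delta(F)).$$

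The maximum is attained at $v=0$ or at one of the values $\varphi(x_i)$, and it is nonincreasing in $z$. For integer $z$ it equals the sum of all but the $z$ largest $\varphi(x_i)$, so $z=0$ gives the usual objective. Each function $\min\{\varphi,v\}$ is admissible, and therefore

$$x\preceq_\beta y\quad\Longrightarrow\quad\operatorname{cost}_{M,\beta z}(x)\le\beta\operatorname{cost}_{M,z}(y).\tag{3}$$

**Definition 2.4** (Universal coreset). *A subspace $L\subseteq\mathbb R^d$ is a universal $(\alpha,\beta)$-coreset if $\dim L\le\alpha$ and $\delta(P_LF)\preceq_\beta\delta(F)$ for every subspace $F$ of dimension at most $k$.*

**Definition 2.5** (Count-Sketch). *A Count-Sketch matrix has one nonzero entry per column, a uniform sign in a uniform row. The rows and the signs are chosen by two independent 4-wise independent hash functions.*

We use two standard facts. See [26] for background on the first.

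**Fact 2.1.** *If $C$ is a Count-Sketch matrix with $t$ rows and $X,Y$ are fixed, then $\mathbb E\|X^\top(C^\top C-I)Y\|_F^2\le\frac2t\|X\|_F^2\|Y\|_F^2$.*

**Fact 2.2.** *Any $t$ linear functions on $\mathbb R^D$ realize at most $(2t+1)^D$ sign patterns in $\{-,0,+\}^t$.*

## 3 Algorithm Overview

Like [8, 18], we first find a small subspace containing a good solution, then reduce both dimensions, and finally solve a small instance. Each stage meets an obstacle when the loss is unknown.

First, [18] samples rows according to their distance from a crude solution. Both that solution and the sampling probabilities are specific to the loss. We instead subsample uniformly at all geometric rates and keep a least squares sketch of each sample. This layout goes back to Indyk and Woodruff [16] and was used for robust regression in [7]. Our main new step is a counting inequality, Lemma 4.4, that does not mention the loss. It limits how many points can be harmed when a subspace is projected onto the span of the sketch.

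Second, the Cauchy median estimator of [18] only measures sums of distances. We estimate the whole sorted profile instead. Sketches serving many losses at once are known for vectors [4, 5]. We need one that is also correct for all subspaces at once.

Third, a fixed net of subspaces does not suffice, because the loss may jump at zero. Our profile estimate, however, is a monotone function of the distances from a few stored vectors to the subspace. It is enough to enumerate subspaces that nearly preserve each of those distances.

---

**Algorithm 1** SKETCH

**Input:** $A\in\mathbb Z^{n\times d}$ as a stream

1. $s\leftarrow\Theta(k\epsilon^{-1}\log^2n\log(1/\epsilon))$, with a sufficiently large constant.
2. For $\ell=0,\dots,\lceil\log_2n\rceil$, draw $I_\ell\subseteq[n]$, including indices $s$-wise independently with probability $2^{-\ell}$.
3. $\Pi\leftarrow\Gamma C$, where $C$ is a Count-Sketch matrix with $\Theta(s^2\log n)$ rows, and $\Gamma$ has $\Theta(s)$ rows of independent uniform signs.
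4. $\Omega\in\mathbb R^{r\times d}\leftarrow$ Count-Sketch matrix // Theorem 5.1
5. Maintain all the matrices $\Pi A_{I_\ell}$. Stacked, they form $SA$, with $m=O(s\log n)$ rows.
6. Maintain hash tables of the vectors $\Omega a_i$ // Theorem 5.2

---

**Algorithm 2** DECODE

**Input:** the sketch, an admissible loss $M$, an integer $z\ge0$

1. Let $L=\operatorname{RowSpan}(SA)$ and compute $\Omega L=\operatorname{RowSpan}(SA\Omega^\top)$.
2. Project the buckets of the tables onto $\Omega L$. Enumerate the list $\mathcal L$ of subspaces for these vectors // Theorem 5.3
3. Choose $\hat E\in\mathcal L$ minimizing $\operatorname{cost}_{M,\beta z}(Y(E))$. Here $Y(E)$ is the estimated profile of Theorem 5.2, and $\beta=1+O(\epsilon)$ is fixed below.
4. **return** the subspace $\hat F\subseteq L$ with $\Omega\hat F=\hat E$, represented as $\operatorname{RowSpan}(\Phi\cdot SA)$ for a $k\times m$ matrix $\Phi$.

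---

**Theorem 3.1** (Universal $(1+\epsilon)$-Approximation). *Algorithm 1 is a one-pass turnstile algorithm that uses*

$$O\!\left(\frac{dk}{\epsilon}\log^3n\log\frac1\epsilon\right)+\operatorname{poly}\!\left(\frac{k\log(nd)}\epsilon\right)$$

*words and $\operatorname{poly}(k\log(nd)/\epsilon)$ time per update. With probability at least $9/10$, the following holds simultaneously for every admissible $M$ and every integer $z\ge0$. Algorithm 2 returns a subspace $\hat F$ of dimension at most $k$ with*

$$\operatorname{cost}_{M,\lceil(1+\epsilon)z\rceil}(\hat F)\le(1+\epsilon)\min_{\dim F\le k}\operatorname{cost}_{M,z}(F).$$

*In particular, for $z=0$ it returns a $(1+\epsilon)$-approximation and discards no point. Decoding fits in the same space. When $A$ is given offline, computing the sketch and decoding take time (1).*

**Proof.** The later sections establish four statements.

1. With probability $0.97$, $L$ is a universal $(m,1+O(\epsilon))$-coreset (Theorem 4.1).
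2. With probability $0.98$, $\Omega$ is injective on $L$ and preserves the cost of every subspace of $L$, under every admissible loss, to within $1\pm3\epsilon$ (Theorem 5.1).
3. With probability $0.99$, for every subspace $E\subseteq\mathbb R^r$ and every admissible loss, $Y(E)$ gives the cost of $E$ on the points $\Omega a_i$ to within $1\pm O(\epsilon)$. Moreover, $Y(E)$ is a monotone, positively homogeneous function of the squared distances from the buckets to $E$ (Theorem 5.2).
4. Every subspace of dimension at most $k$ can be replaced by a member of $\mathcal L$ that is at most $1+O(\epsilon)$ times as far from each projected bucket. All members of $\mathcal L$ lie in $\Omega L$ (Theorem 5.3).

For $E\subseteq\Omega L$ and a bucket $c$,

$$\operatorname{dist}(c,E)^2=\operatorname{dist}(c,\Omega L)^2+\operatorname{dist}(P_{\Omega L}c,E)^2.$$

So for such $E$, statement 4 also holds for the buckets themselves. Apply it to $\Omega P_LF$. For a fixed $\beta=1+O(\epsilon)$, we conclude that every $F$ of dimension at most $k$ has some $E\in\mathcal L$ with $Y(E)\preceq_\beta\delta(F)$. Statements 2 and 3 also give $\delta(\hat F)\preceq_\beta Y(\hat E)$. By (3),

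$$\operatorname{cost}_{M,\beta^2z}(\hat F)\le\beta\operatorname{cost}_{M,\beta z}(Y(\hat E))\le\beta\operatorname{cost}_{M,\beta z}(Y(E))\le\beta^2\operatorname{cost}_{M,z}(F).$$

None of the events depends on $M$ or $z$. Running with $\epsilon$ smaller by a constant factor proves the guarantee.

The matrix $SA$ takes $O(md)$ words. The tables, $\Gamma$ and all hash functions take $\operatorname{poly}(k\log(nd)/\epsilon)$ words, and a bound of the same form holds for the update time.

Offline, $\sum_\ell\operatorname{nnz}(A_{I_\ell})$ has expectation at most $2\operatorname{nnz}(A)$, so it is $O(\operatorname{nnz}(A))$ with probability $0.99$; we abort otherwise. We first compute all $CA_{I_\ell}$ and $A\Omega^\top$, and then apply $\Gamma$ and fill the tables. This fits in the first two terms of (1). The total failure probability is at most $0.07$.

The number of projected buckets is $\operatorname{poly}(k\log(nd)/\epsilon)$. So is their bit length after clearing a common denominator. By Theorem 5.3, the search uses $\operatorname{poly}(k\log(nd)/\epsilon)$ space and time $(2\log(nd))^{t}$ for some $t=\operatorname{poly}(k/\epsilon)$. Since $tu\le\max\{t^2,u^2\}$, this time is at most

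$$\exp(t^2)+\exp\big(\ln^2(2\log(nd))\big)=\exp(\operatorname{poly}(k/\epsilon))+O(n+d).\qquad\square$$

**Theorem 3.2** (Lower Bound for Each Loss). *There is an absolute constant $C_*$ such that the following holds for every admissible $M\not\equiv0$ and all $n,d\ge C_*k/\epsilon$. Any one-pass turnstile algorithm that returns a $(1+\epsilon)$-approximation for $M$ with probability $2/3$ uses $\Omega(dk/\epsilon)$ bits.*

The proof is in Section 6.

## 4 Universal Coreset Construction

**Theorem 4.1.** *With probability at least $0.97$, $L=\operatorname{RowSpan}(SA)$ is a universal $(m,1+O(\epsilon))$-coreset.*

Throughout this section $F$ has dimension at most $k$. For $y>0$ define

$$T_F(y)=\sum_i\min\{\delta_i(F)/y,\,1\}.$$

By (2), every admissible $\varphi$ satisfies

$$\varphi(y)\,T_F(y)\le\sum_i\varphi(\delta_i(F)).\tag{4}$$

### 4.1 Directions Missed by the Sketch

We first show that a direction orthogonal to $L$ has little energy on each sample. We use approximate matrix multiplication in terms of stable rank, with the ridge normalization familiar from [10].

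**Fact 4.1** (Cohen, Nelson and Woodruff [9]). *Let $\Gamma$ be a matrix of independent signs with $m_0$ rows, where $m_0/s$ is a sufficiently large constant. For fixed $X$ with $\|X\|\le2$ and $\|X\|_F^2\le4s$, with probability at least $1-2^{-s}$,*

$$\|X^\top(\Gamma^\top\Gamma/m_0-I)X\|\le1/4.$$

**Lemma 4.2.** *With probability at least $0.98$, the following hold for all $F$, all $y>0$, all levels $\ell$ and all $x\perp L$.*

*(a) If $T_F(y)\le s2^\ell/4$, then $\|A_{I_\ell}x\|^2\le y\|x\|^2$.*

*(b) If $T_F(y)\le s/4$, then $\|Ax\|^2\le yT_F(y)\|x\|^2/s$.*

*Proof.* Condition on the samples and fix a level. Let $B=A_{I_\ell}$ and $\lambda=\operatorname{tail}_s(B)/s$. If $\lambda>0$, let $X=B(B^\top B+\lambda I)^{-1/2}$. If $\lambda=0$, let $X$ be an orthonormal basis of the column space of $B$. In both cases $\|X\|\le1$ and $\|X\|_F^2\le2s$.

Suppose $C$ has $t$ rows. Applying Fact 2.1 to each column shows that $\|CX\|_F^2-\|X\|_F^2$ has $L^2$ norm at most $2s\sqrt{2/t}$. Applying it also to $X$ itself, we get

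$$\|CX\|_F^2\le4s\quad\text{and}\quad\|X^\top(C^\top C-I)X\|_F\le1/4,$$

except with probability $O(s^2/t)$. Fact 4.1 for $CX$ then gives, for all $x$,

$$\big|\|\Pi Bx\|^2/m_0-\|Bx\|^2\big|\le\tfrac12\big(\|Bx\|^2+\lambda\|x\|^2\big).$$

If $x\perp L$, then $\Pi Bx=0$. A union bound over the levels shows that, with probability $0.99$,

$$\|A_{I_\ell}x\|^2\le\frac{\operatorname{tail}_s(A_{I_\ell})}{s}\|x\|^2\qquad\text{for all }\ell\text{ and all }x\perp L.\tag{5}$$

Next suppose a set $I$ has $T:=\sum_{i\in I}\min\{\delta_i(F)/y,1\}\le s/2$. At most $s/2$ of its rows have $\delta_i(F)>y$. Adding them to $F$ gives a subspace of dimension at most $s$, so

$$\operatorname{tail}_s(A_I)\le yT.\tag{6}$$

Since $I_0=[n]$, (5) and (6) prove (b).

For (a), let $y_\ell$ be the infimum of those $y>0$ for which some $F$ has $T_F(y)\le s2^\ell/4$. This number is not random. For each $y>y_\ell$, fix such an $F$. The corresponding sum $T$ over $I_\ell$ has mean and variance at most $s/4$. Chebyshev's inequality and (6) give

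$$\Pr[\operatorname{tail}_s(A_{I_\ell})>sy]\le4/s.$$

Letting $y\downarrow y_\ell$ gives the same bound at $y_\ell$. Hence, with probability $0.99$, $\operatorname{tail}_s(A_{I_\ell})\le sy_\ell$ at every level. Any $y$ as in (a) is at least $y_\ell$, so (5) proves (a). $\square$

### 4.2 Sets with Short Descriptions

For an integer $q\ge1$, let $\mathcal S_q$ be the family of sets

$$\big\{i:\ \langle a_i,v\rangle\ge\max\{\alpha\operatorname{dist}(a_i,\tilde F),\ \alpha'\}\big\},$$

where $\tilde F$ is spanned by at most $q$ rows of $A$, the vector $v$ lies in the span of at most $q$ rows of $A$, and $\alpha,\alpha'\in\mathbb R$. This family depends only on $A$.

**Fact 4.2** (Bellare and Rompel [2]). *Let $t\ge4$ be even. If $Z$ is a sum of $t$-wise independent $[0,1]$-valued variables and $\mu=\mathbb EZ$, then $\Pr[|Z-\mu|\ge a]\le8((t\mu+t^2)/a^2)^{t/2}$.*

**Lemma 4.3.** *With probability at least $0.99$, for every level $\ell$, every $q\le\lceil146k/\epsilon\rceil$ and every $X\in\mathcal S_q$,*

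$$2^{-\ell}|X|\le2|X\cap I_\ell|+O(q\log n).$$

*Proof.* There are at most $(n+1)^{2q}$ ways to choose the two sets of rows. Given these, $X$ is determined by the signs of $2n$ linear functions of $(v,\alpha,\alpha')$, which ranges over a space of dimension at most $q+2$. Fact 2.2 gives $|\mathcal S_q|\le n^{O(q)}$.

Take an even $t=\Theta(q\log n)$ with a large constant. Our choice of $s$ ensures $t\le s$. If $\mu=2^{-\ell}|X|<32t$, there is nothing to prove. Otherwise Fact 4.2 gives $\Pr[|X\cap I_\ell|<\mu/2]\le8\cdot2^{-t}$. Sum over $X$, $q$ and $\ell$. $\square$

### 4.3 Counting the Harmed Points

The next lemma passes from the samples to all the points. The subspaces in it may depend on the sketch, and a union bound over them would cost a factor of $d$. We avoid this by a compression argument, in the style of margin bounds for the perceptron. We also need row subset selection.

**Fact 4.3** (Guruswami and Sinop [13]). *Every matrix $B$ has at most $2k-1$ rows whose span $\tilde F$ satisfies $\|B(I-P_{\tilde F})\|_F^2\le2\operatorname{tail}_k(B)$.*

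**Lemma 4.4.** *Assume the conclusions of Lemmas 4.2 and 4.3. For every $F$, every subspace $G\subseteq L^\perp$ of dimension at most $k$, every $y>0$ and every $\gamma\in[\epsilon,1]$,*

$$\#\big\{i:\ \|P_Ga_i\|^2\ge\gamma\max\{\delta_i(F),y\}\big\}\le O\!\left(\frac{k\log n}{s\gamma}\right)T_F(y).$$

*Proof.* Let $X$ be the set being counted, and assume it is nonempty. Let $\ell$ be the least level with $T_F(y)\le s2^\ell/4$. One exists because $T_F(y)\le n$.

If $\ell=0$, sum Lemma 4.2(b) over an orthonormal basis of $G$. This gives $\gamma y|X|\le kyT_F(y)/s$, as required. So assume $\ell\ge1$, which implies $2^\ell<8T_F(y)/s$.

*Replacing $F$ by a span of rows.* Divide each row $i\in X$ by $\sqrt{\max\{\delta_i(F),y\}}$. The resulting matrix has $\operatorname{tail}_k$ at most $|X|$. By Fact 4.3 and Markov's inequality, there is a span $\tilde F$ of at most $2k-1$ rows such that at least half of the $i\in X$ satisfy

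$$\operatorname{dist}(a_i,\tilde F)^2\le4\max\{\delta_i(F),y\}.$$

For all $i\in[n]$, put $\omega_i=\max\{\operatorname{dist}(a_i,\tilde F),\sqrt y\}$. On this half of $X$ we have $\|P_Ga_i\|\ge\sqrt\gamma\,\omega_i/2$.

*Replacing $G$ by one vector.* Let $x$ be the sum of an orthonormal basis of $G$ with independent uniform signs. Then $\|x\|^2\le k$. The variable $\langle a_i,x\rangle$ is symmetric, with second moment $\|P_Ga_i\|^2$ and fourth moment at most $3\|P_Ga_i\|^4$. The Paley–Zygmund inequality gives

$$\Pr\big[\langle a_i,x\rangle\ge\|P_Ga_i\|/2\big]\ge3/32.$$

Set $\eta=\sqrt\gamma/12$. By averaging, we can fix $x$ so that

$$X'=\{i:\langle a_i,x\rangle\ge3\eta\omega_i\}$$

has at least $3|X|/64$ elements.

*Compressing the vector.* Start with $W=\tilde F$. While some $i\in[n]$ has

$$|\langle a_i,x-P_Wx\rangle|>\eta\operatorname{dist}(a_i,\tilde F),$$

add $a_i$ to $W$. Such a row is not already in $W$. Adding it lowers $\|x-P_Wx\|^2$ by

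$$\frac{\langle a_i,x-P_Wx\rangle^2}{\operatorname{dist}(a_i,W)^2}>\eta^2.$$

The process therefore stops within $k/\eta^2=144k/\gamma$ steps. The final vector $v=P_Wx$ lies in the span of at most $q=\lceil146k/\gamma\rceil$ rows, and $|\langle a_i,x-v\rangle|\le\eta\omega_i$ for every $i$.

*Counting.* The set $X''=\{i:\langle a_i,v\rangle\ge2\eta\omega_i\}$ belongs to $\mathcal S_q$ and contains $X'$. Every $i\in X''$ has $\langle a_i,x\rangle\ge\eta\omega_i\ge\eta\sqrt y$. Since $x\perp L$, Lemma 4.2(a) gives $|X''\cap I_\ell|\le k/\eta^2\le q$. Lemma 4.3 now yields

$$|X|\le\tfrac{64}3|X''|=O(2^\ell q\log n)=O\!\left(\frac{k\log n}{s\gamma}\right)T_F(y).\qquad\square$$

### 4.4 From Counts to Losses

*Proof of Theorem 4.1.* Assume the conclusions of Lemmas 4.2 and 4.3. Fix $F$ and an admissible $\varphi$. Write

$$G=P_{L^\perp}F,\qquad \delta_i=\delta_i(F),\qquad e_i=\|P_Ga_i\|^2,\qquad u_i=\delta_i+e_i,\qquad V=\sum_i\varphi(\delta_i).$$

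Let $f_i=P_Fa_i$. Since $G\subseteq L^\perp$ and $P_{L^\perp}f_i\in G$,

$$\begin{aligned}\delta_i(P_LF)&\le\|P_L(a_i-f_i)\|^2+\|P_{L^\perp}a_i\|^2\\&=\|P_L(a_i-f_i)\|^2+\operatorname{dist}(P_{L^\perp}a_i,G)^2+e_i\\&\le\|P_L(a_i-f_i)\|^2+\|P_{L^\perp}(a_i-f_i)\|^2+e_i=u_i.\end{aligned}$$

So it suffices to bound $U=\sum_i\varphi(u_i)$. Discard the indices with $u_i=0$, and let $\gamma_i=e_i/u_i\in[0,1]$. By (2), $\varphi(\delta_i)\ge(1-\gamma_i)\varphi(u_i)$. Hence

$$U-V\le\sum_i\gamma_i\varphi(u_i)\le\epsilon U+\int_\epsilon^1\sum_{i:\gamma_i\ge\gamma}\varphi(u_i)\,d\gamma.\tag{7}$$

Fix $\gamma\in[\epsilon,1]$, and let $y$ be the $j$-th largest $u_i$ among the indices with $\gamma_i\ge\gamma$. At least $j$ indices then satisfy $e_i\ge\gamma u_i\ge\gamma\max\{\delta_i,y\}$. Lemma 4.4 and (4) give

$$j\,\varphi(y)\le O\!\left(\frac{k\log n}{s\gamma}\right)V.$$

Divide by $j$, sum over $j$, and integrate over $\gamma$. The integral in (7) is at most

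$$O\big(k\log n\cdot H_n\log(1/\epsilon)/s\big)\,V\le\epsilon V.$$

Thus $U\le\frac{1+\epsilon}{1-\epsilon}V$. $\square$

## 5 $(1+\epsilon)$-Approximation

### 5.1 Right Dimension Reduction

The following is a version of the lopsided embeddings of [8] that holds for all admissible losses at once.

**Theorem 5.1.** *Fix a subspace $L$ of dimension at most $m$. Let $\Omega$ be a Count-Sketch matrix with $r=\Theta(m^2\epsilon^{-2}\log n)$ rows. With probability at least $0.98$, $\Omega$ is injective on $L$ and, for every subspace $F\subseteq L$ and every admissible $\varphi$,*

$$\sum_i\varphi\big(\operatorname{dist}(\Omega a_i,\Omega F)^2\big)=(1\pm3\epsilon)\sum_i\varphi(\delta_i(F)).$$

*Proof.* Let $\Delta=\Omega^\top\Omega-I$, $g_i=P_{L^\perp}a_i$ and $\zeta_i=\|g_i\|^2$. Number the rows so that $\zeta_1\ge\dots\ge\zeta_n$. Put

$$\theta_i=\|P_{L+\operatorname{span}(g_i)}\Delta g_i\|^2/\zeta_i,$$

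with $\theta_i=0$ if $\zeta_i=0$. Fact 2.1 gives $\mathbb E\theta_i\le2(m+1)/r$ and $\mathbb E\|P_L\Delta P_L\|_F^2\le2m^2/r$. By Markov's inequality, with probability $0.98$,

$$\|P_L\Delta P_L\|\le\epsilon\qquad\text{and}\qquad\sum_i\theta_i/i\le\epsilon^2.$$

The first bound gives injectivity. For $f\in F$, write $x=a_i-f=v+g_i$ with $v\in L$. Since $\|2v+g_i\|\le2\|x\|$,

$$\begin{aligned}\big|\|\Omega x\|^2-\|x\|^2\big|&\le|v^\top\Delta v|+|(2v+g_i)^\top\Delta g_i|\\&\le\epsilon\|x\|^2+2\|x\|\sqrt{\theta_i\zeta_i}\le2\epsilon\|x\|^2+\theta_i\zeta_i/\epsilon.\end{aligned}$$

Write $\delta_i=\delta_i(F)$ and $\delta_i'=\operatorname{dist}(\Omega a_i,\Omega F)^2$. Minimizing over $f$ gives $|\delta_i'-\delta_i|\le2\epsilon\delta_i+\theta_i\zeta_i/\epsilon$.

Note that $\zeta_i\le\delta_i$. So if $\delta_i=0$, then $\delta_i'=0$. Otherwise two applications of (2) give

$$|\varphi(\delta_i')-\varphi(\delta_i)|\le\frac{\varphi(\delta_i)}{\delta_i}|\delta'_i-\delta_i|\le2\epsilon\varphi(\delta_i)+\frac{\theta_i}\epsilon\varphi(\zeta_i).$$

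Finally, $\varphi(\zeta_i)\le\frac1i\sum_j\varphi(\zeta_j)\le\frac1i\sum_j\varphi(\delta_j)$. Summing over $i$ finishes the proof. $\square$

### 5.2 Left Dimension Reduction

Condition on $\Omega$ and let $b_i=\Omega a_i$. Let $h$ and $w$ be integers of size $\operatorname{poly}(\log n/\epsilon)$, fixed in the proof below.

A *table* has levels $\ell=0,\dots,\lceil\log_2n\rceil$. At level $\ell$, we sample indices pairwise independently with probability $2^{-\ell}$. An independent Count-Sketch then adds the sampled $b_i$, with signs, into $w$ *buckets*, each a vector in $\mathbb R^r$.

For $j\in[n]$, let $\ell(j)$ be the least $\ell\ge0$ with $j\le2h2^\ell$. Given a subspace $E$, the table reports $y_j$, the $\lceil j/2^{\ell(j)}\rceil$-th largest squared distance to $E$ among the buckets of level $\ell(j)$. We keep an odd number of independent tables and let $Y_j(E)$ be the median of their reports.

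The vector $Y(E)$ is built from order statistics, so it is monotone and positively homogeneous in the squared bucket distances. It is constant on each of $O(h\log n)$ known intervals of indices. Its trimmed cost can therefore be computed in time polynomial in the size of the tables.

**Theorem 5.2.** *With $\operatorname{poly}(r\log n/\epsilon)$ tables, the following holds with probability at least $0.99$. For every subspace $E\subseteq\mathbb R^r$ and every admissible $\varphi$,*

$$\sum_j\varphi(Y_j(E))=(1\pm O(\epsilon))\sum_i\varphi\big(\operatorname{dist}(b_i,E)^2\big).$$

*Proof.* For a given $E$, number the points so that $x_i=\operatorname{dist}(b_i,E)^2$ is nonincreasing, and set $x_i=0$ for $i>n$. Define

$$j^-=\lceil(1-\epsilon)j\rceil,\qquad j^+=\lfloor(1+\epsilon)j\rfloor,\qquad \sigma_j=\frac{\epsilon}{jH_n}\sum_{i>2j}x_i.$$

Call a table *good for $E$* if

$$(1-\epsilon)x_{j^+}-\sigma_j\le y_j\le(1+\epsilon)x_{j^-}+\sigma_j\qquad\text{for all }j\in[n].\tag{8}$$

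*Step 1: for fixed $E$, a table is good with probability at least $0.9$.* With sufficiently large constants, take

$$h=\Theta(\epsilon^{-3}\log n),\quad \kappa=\frac{\epsilon^2}{4hH_n},\quad q=\Theta(\kappa^{-2}\log n),\quad w=\Theta((4h+q)^2\log n).$$

Fix a level $\ell$ and let $\tau=\sum_{i>4h2^\ell}x_i$. Call $i$ *heavy* if $i\le(4h+q)2^\ell$, and *light* otherwise. A light index has $x_i\le\tau/(q2^\ell)$. Consider three events.

- For every $u\le\min\{n,4h2^\ell\}$, the number of sampled indices in $[u]$ is within $\epsilon h/2$ of $u2^{-\ell}$. By monotonicity, it is enough to have error at most $\epsilon h/4$ at $O(1/\epsilon)$ values of $u$. Each count has variance at most $4h$, so this fails with probability $O(1/(\epsilon^3h))$.
- No two sampled heavy indices share a bucket. This fails with probability at most $(4h+q)^2/w$.
- For every bucket $c$, the contribution $\nu_c$ of the light indices, projected onto $E^\perp$, satisfies $\|\nu_c\|^2\le\kappa2^{-\ell}\tau$.

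For the third event, 4-wise independent signs satisfy $\mathbb E\|\sum\pm v_i\|^4\le3(\sum\|v_i\|^2)^2$. Therefore

$$\mathbb E\sum_c\|\nu_c\|^4\le3\Big(2^{-\ell}\sum_{i\text{ light}}x_i^2+\frac{4^{-\ell}\tau^2}w\Big)\le\frac{6\cdot4^{-\ell}\tau^2}q,$$

and the event fails with probability at most $6/(q\kappa^2)$. All three events thus hold at all levels with probability at least $0.9$.

Assume they do, and let $\ell=\ell(j)$ and $t=\lceil j/2^\ell\rceil$. Let $v$ be the $t$-th largest $x_i$ among the sampled heavy indices, or $0$ if there are fewer than $t$. We claim that $x_{j^+}\le v\le x_{j^-}$.

If $\ell=0$, then $v=x_j$. If $\ell>0$, then $j2^{-\ell}>h$, and the first event shows that fewer than $t$ sampled indices precede $j^-$. It also shows that, when $j^+\le n$, at least $t$ sampled indices lie in $[j^+]$. These are all heavy, since $j^+\le2j\le4h2^\ell$. When $j^+>n$, the lower bound is trivial. This proves the claim.

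Order statistics are 1-Lipschitz in the maximum norm. The other two events and $2^{-\ell}\le2h/j$ therefore give

$$(\sqrt{y_j}-\sqrt v)^2\le\kappa2^{-\ell}\tau\le\epsilon\sigma_j/2.$$

It follows that $|y_j-v|\le\epsilon v+(1+1/\epsilon)\epsilon\sigma_j/2\le\epsilon v+\sigma_j$, which proves (8).

*Step 2: all subspaces at once.* Consider the set system whose points are the seeds of a table, with one set for each $E$, consisting of the seeds that are good for $E$. We bound its VC dimension by counting sign patterns, as in [12].

Every squared distance to $E$ is a linear function of the $r^2$ entries of $I-P_E$. The signs of at most $n^2$ such linear functions determine the order of the $x_i$. Once that order is fixed, the $2n$ bounds in (8) are linear functions too. Whether a table is good is then determined by comparing each of its $N_0=O(w\log n)$ squared bucket distances with each bound. If $D$ seeds are shattered, Fact 2.2 gives

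$$2^D\le\big((2n^2+1)(4nN_0D+1)\big)^{r^2},$$

so $D=O(r^2\log(nN_0r))$.

The Vapnik–Chervonenkis theorem [23] states that, in a set system of VC dimension $D$, a sample of $O(D\log(2D))$ independent points estimates the probability of every set to within $0.1$, with probability $0.99$. With that many tables, a majority is good for every $E$. Hence the medians $Y_j(E)$ satisfy (8) for every $E$.

*Step 3: all losses at once.* Let $V=\sum_i\varphi(x_i)$. If $x\in\{x_{j^-},x_{j^+}\}$ is positive, then $x\ge x_i$ for all $i>2j$. So (2) gives $\sigma_j\varphi(x)/x\le\epsilon V/(jH_n)$. Applying (2) to (8),

$$(1-\epsilon)\varphi(x_{j^+})-\frac{\epsilon V}{jH_n}\le\varphi(Y_j(E))\le(1+\epsilon)\varphi(x_{j^-})+\frac{\epsilon V}{jH_n}.$$

These bounds also hold in the remaining cases. If $x_{j^+}=0$, the lower bound is trivial. If $x_{j^-}=0$, then $\sigma_j=0$ and $Y_j(E)=0$.

The additive errors sum to $\epsilon V$. For every $u\in[n]$,

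$$\#\{j:j^-\le u\}\le\frac u{1-\epsilon},\qquad\#\{j:j^+\le u\}\ge\frac{u+1}{1+\epsilon}-1\ge(1-2\epsilon)u.$$

Multiply by $\varphi(x_u)-\varphi(x_{u+1})\ge0$ and sum over $u$. This gives $\sum_j\varphi(x_{j^-})\le V/(1-\epsilon)$ and $\sum_j\varphi(x_{j^+})\ge(1-2\epsilon)V$, and the theorem follows. $\square$

### 5.3 Solving Small Instances

Har-Peled and Varadarajan [14] showed that $\operatorname{poly}(k/\epsilon)$ points span a nearly optimal flat for the maximum distance. We apply this idea after dividing each vector by its own distance to the target subspace. Very small distances need separate treatment, so we give a full proof.

**Theorem 5.3.** *Let $\mathcal C$ be a set of $N$ vectors in $\mathbb Z^r$ of norm at most $\Lambda$, where $\Lambda\ge2$. In time $(2Nr\log\Lambda)^{\operatorname{poly}(k/\epsilon)}$ and space $\operatorname{poly}(Nrk\log\Lambda/\epsilon)$, one can enumerate a list $\mathcal L$ of subspaces of $\operatorname{span}(\mathcal C)$, each of dimension at most $k$, with the following property. For every $F$ of dimension at most $k$, some $E\in\mathcal L$ has*

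$$\operatorname{dist}(c,E)\le(1+O(\epsilon))\operatorname{dist}(c,F)\qquad\text{for all }c\in\mathcal C.$$

*Proof.* We construct $E$ from $F$ through a few discrete choices. The algorithm enumerates all of them.

*Step 1: removing tiny distances.* Let $Q=(2k\Lambda/\epsilon)^{3k}$ and

$$Z_j=\operatorname{span}\{c\in\mathcal C:\operatorname{dist}(c,F)\le Q^{-j}\}.$$

Any $i$ independent vectors of $\mathcal C$ have Gram determinant at least $1$, so their least singular value is at least $(\sqrt i\Lambda)^{-(i-1)}$. Any $k+1$ vectors within $1/Q$ of $F$ have $(k+1)$-st singular value at most $\sqrt{k+1}/Q$. Hence $\dim Z_1\le k$. The $Z_j$ decrease, so $Z_j=Z_{j+1}=:Z$ for some $1\le j\le k+1$.

The space $Z$ has a basis from $\mathcal C$ within $Q^{-j-1}$ of $F$. By the singular value bound, each unit vector of $Z$ is within

$$\xi=\sqrt k(\sqrt k\Lambda)^{k-1}Q^{-j-1}$$

of $F$. Note that $2\xi\Lambda\le\epsilon Q^{-j}$ and $\xi\le1/2$. Thus $P_F$ is injective on $Z$, and $F$ is the orthogonal sum of $P_FZ$ and $F_0=F\cap Z^\perp$. In particular, $\dim F_0\le k-\dim Z$.

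Each $f\in F$ can be written as $P_Fv+f_0$ with $v\in Z$, $f_0\in F_0$ and $\|v\|\le2\|f\|$. So $\operatorname{dist}(f,Z+F_0)\le2\xi\|f\|$. Every $c\in\mathcal C\setminus Z$ has $\operatorname{dist}(c,F)>Q^{-j}$. Taking $f=P_Fc$, we obtain

$$\operatorname{dist}(c,Z+F_0)\le\rho_c:=(1+\epsilon)\operatorname{dist}(c,F),\qquad\rho_c\in[Q^{-k-1},2\Lambda].$$

Guess a basis of $Z$ from $\mathcal C$. Discard the vectors in $Z$ and replace the others by their projections onto $Z^\perp$. Now $\operatorname{dist}(c,F_0)\le\rho_c$ for every remaining $c$.

*Step 2: a small span.* Write $c/\rho_c=f_c+o_c$ with $f_c\in F_0$ and $\|o_c\|\le1$. Among the $f_c$, choose a basis $\{f_b\}_{b\in J}$ of their span with maximum volume. Then $|J|\le\dim F_0$. By Cramer's rule, $f_c=\sum_{b\in J}\lambda_{cb}f_b$ with $|\lambda_{cb}|\le1$.

Start with $W=\operatorname{span}(J)$. Every $c/\rho_c$ is within $k+1$ of $W$, and the potential $\sum_{b\in J}\|P_{W^\perp}f_b\|^2$ is at most $k$.

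Suppose some $c$ has $\|c/\rho_c-P_Wf_c\|^2>1+\epsilon$. Put $v=P_{W^\perp}c/\rho_c$ and $g=P_{W^\perp}f_c$. Then

$$\|c/\rho_c-P_Wf_c\|^2=\|o_c+g\|^2=\|o_c\|^2+2\langle v,g\rangle-\|g\|^2,$$

so $\langle v,g\rangle>\epsilon/2$. Some $b\in J$ therefore has $|\langle v,P_{W^\perp}f_b\rangle|>\epsilon/(2k)$. As $\|v\|\le k+1$, adding $c$ to $W$ lowers the potential by at least $\epsilon^2/(4k^2(k+1)^2)$.

After $O(k^5/\epsilon^2)$ additions, no such $c$ remains. Guess $J$ and the added vectors.

*Step 3: a grid.* For $b\in J$, the vector $\rho_bP_Wf_b=b-\rho_bP_Wo_b$ lies in $W$, within $\rho_b$ of $b$. Guess $\rho_b$ to within a factor of two, which leaves $O(k\log Q)$ choices. Then guess a point $w_b\in W$ within $\epsilon\rho_b/k$ of this vector. A grid centered at $b$ with $(k/\epsilon)^{O(\dim W)}$ points suffices. We build it on a rational orthogonal basis of $W$ whose vectors have lengths in $[1,2]$.

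For every remaining $c$,

$$\Big\|c/\rho_c-\sum_{b\in J}\lambda_{cb}w_b/\rho_b\Big\|\le\sqrt{1+\epsilon}+\epsilon.$$

So $E=Z+\operatorname{span}\{w_b:b\in J\}$ has the required property. The guesses consist of $\operatorname{poly}(k/\epsilon)$ members of $\mathcal C$, at most $k$ scales and at most $k$ grid points. Each candidate is computed by rational linear algebra, which gives the time and space bounds. $\square$

## 6 Lower Bounds

We reduce from the Index problem. If Alice holds $D$ uniform bits and Bob holds a uniform position, any one-way protocol that recovers the bit at that position with probability $0.55$ sends $\Omega(D)$ bits [17]. Letting Bob emphasize rows with large entries is an idea from the squared-loss lower bounds [6, 25]. A bounded loss can ignore a large row, so we combine this idea with repetition.

*Proof of Theorem 3.2.* Let $K$ be a large integer constant, and let $t=1+\lfloor K^{-4}/\epsilon\rfloor$. Reserve $K^2kt$ *tag* columns. For large $C_*$, the number $d'$ of remaining *data* columns is at least $\max\{d/2,kt\}$, and $n\ge K^2kt$.

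Alice holds a uniform sign matrix $X$ with $kt$ rows $x_{g,j}\in\{\pm1\}^{d'}$, where $g\in[k]$ and $j\in[t]$. With probability $0.99$, $\|X\|^2\le C_0d'$ for an absolute constant $C_0$ [24, Theorem 4.4.5]. She writes $K^2$ copies of each row into the data columns and sends the algorithm's memory to Bob.

Bob wants one uniformly random entry of $X$. He selects one index $j_g$ for each $g$, choosing the row of his entry in its group and choosing uniformly in the other groups. He then adds $b=\lceil K\sqrt{d'}\rceil$ to one tag column in each nonzero row.

- All $K^2$ copies of $x_{g,j_g}$ share one tag column, with unit vector $e_g$. They become $v_g=be_g+x_{g,j_g}$.
- Each of the other $U=K^2k(t-1)$ rows gets a tag column of its own. Let $A'$ be the matrix of these rows.

All nonzero rows have squared norm $R=b^2+d'$, and $K^2d'\le R\le5K^2d'$. By (2) and $M\not\equiv0$, we have $\varphi(R)>0$, so we may scale $M$ to make $\varphi(R)=1$. Then $\varphi(x)\ge x/R$ on $[0,R]$. The span of the $v_g$ costs at most $U$.

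Suppose $\|X\|^2\le C_0d'$ and the output $F$ costs at most $(1+\epsilon)U$. Let $E=\operatorname{span}\{e_g\}$, and put

$$D=\frac1R\sum_g\operatorname{dist}(v_g,F)^2,\qquad\omega=\|P_{E^\perp}P_F\|_F^2.$$

Since $\|e_g-v_g/\sqrt R\|^2\le2d'/R\le2/K^2$,

$$\omega=\dim F-\sum_g\|P_Fe_g\|^2\le\sum_g\operatorname{dist}(e_g,F)^2\le2D+4k/K^2.$$

The rows of $A'$ lie in $E^\perp$, and $\|A'\|^2\le b^2+K^2\|X\|^2\le(1+C_0)R$. Consequently,

$$(1+\epsilon)U\ge K^2D+U-\|A'P_F\|_F^2/R\ge K^2D+U-(1+C_0)\omega.$$

We have $\epsilon U\le k/K^2$. For $K^2\ge4(1+C_0)$, the last two displays give $D=O(k/K^4)$ and $\omega=O(k/K^2)$, with constants independent of $K$.

Bob computes the vectors $bP_Fe_g$. Because $bP_Fe_g-v_g=(P_Fv_g-v_g)-P_Fx_{g,j_g}$,

$$\sum_g\|bP_Fe_g-v_g\|^2\le2RD+2\|X\|^2\omega=O(kd'/K^2).$$

Each data coordinate with the wrong sign contributes at least $1$ to this sum. For large $K$, Bob therefore recovers at least nine tenths of the $kd'$ selected entries.

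Given the stream and the algorithm's coins, his entry is uniform among the selected ones. He succeeds with probability at least $0.9\,(2/3-0.01)>0.55$. The memory thus has $\Omega(ktd')=\Omega(dk/\epsilon)$ bits. $\square$

**Faster growth.** For $M(t)=t^p$ with fixed $p>2$, a 2-approximation needs $\Omega(n^{1-2/p})$ bits even when $k=1$ and $d=2$. To see this, take rows $(x_i,0)$ for $i\in[n]$, and one more row $(0,\tau)$ with $\tau=4\lceil n^{1/p}\rceil$. The line at angle $\theta$ costs

$$\|x\|_p^p|\sin\theta|^p+\tau^p|\cos\theta|^p.$$

A 2-approximate line has $|\cos\theta|<1/2$ if $\|x\|_\infty\le1$, and $|\sin\theta|<1/2$ if $\|x\|_\infty\ge4\tau$. Distinguishing these two cases in a turnstile stream takes $\Omega(n/\tau^2)$ bits [1, 15].
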